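# A Short Proof of the Identifiability Conditions for DINA Models with Polytomous Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cognitive Diagnosis Models (CDMs) relate item responses to unobserved binary attributes, and their parameters can be estimated consistently only if they are identifiable. Lin and Xu (2024) showed that three conditions on the $Q$-matrix are sufficient and necessary for the identifiability of GPDINA, a DINA model with polytomous responses. Their proof of sufficiency invokes the theorem for binary responses, whose proof extends over two earlier papers. We give a short proof that assumes no identifiability result. Weighting the responses removes all but two attribute profiles, after which a single ratio of expectations identifies the item parameters. Necessity follows from explicit examples. The sufficient condition for the Sequential DINA model is a brief consequence.

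**Keywords:** identifiability, cognitive diagnosis models, DINA model, polytomous responses, $Q$-matrix.

## 1. Introduction

Cognitive Diagnosis Models (CDMs) are latent class models in which a class records the skills, or attributes, that a subject possesses. A basic example is the DINA model (Junker and Sijtsma, 2001), where the response to an item depends only on whether the subject has every attribute that the item requires. For items with more than two response categories, two extensions are in common use: the GPDINA model (Chen and de la Torre, 2018) and the Sequential DINA model (Ma and de la Torre, 2016).

The identifiability of these models was worked out in stages. For binary responses, Xu and Zhang (2016) showed that each attribute needs a single-attribute item and at least three items in total. Under these conditions they identified the slipping parameters and some of the guessing parameters. Gu and Xu (2019) added a condition on the columns of the $Q$-matrix, identified the remaining guessing parameters by an induction over the columns, and thereby obtained a sufficient and necessary condition. Lin and Xu (2024) proved that the same conditions characterize the identifiability of GPDINA. For sufficiency they dichotomize the items and apply the theorem of Gu and Xu. For necessity they reduce the problem to polynomial systems with more unknowns than equations. Related work treats more general restricted latent class models (Xu, 2017), partial identifiability (Gu and Xu, 2020), and unknown $Q$-matrices without single-attribute items (Lin and Xu, 2026).

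This paper gives a direct proof of the theorem of Lin and Xu (2024), including its binary case. For a suitably chosen attribute $k$, we construct a weight that retains only two profiles: the one with all attributes and the one lacking only attribute $k$. What remains is a two-class model with at least three items, the classical case of latent structure analysis (Lazarsfeld and Henry, 1968), and two more factors in the weight separate the two classes. Slipping and guessing parameters, all items and all categories are covered by this one argument.

Several ingredients come from earlier work. Our weights are products of shifted responses, which are the probabilistic form of the $T$-matrix transformations of Xu and Zhang (2016) and Xu (2017). Taking the shifts from both competing parameter sets, and using inequalities such as (4) below, also comes from those papers. Ordering the attributes by their columns is an idea of Gu and Xu (2019). What is new, to our knowledge, is the two-profile reduction that replaces the successive stages of the existing proof, together with the numerical examples that replace the polynomial systems.

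Section 2 defines the models, Section 3 describes the tool and states the results, and Section 4 contains a short discussion. Complete proofs are given in the Supplementary Material at the end of the paper.

## 2. Model Setup

Write $[m]=\{1,\dots,m\}$. Let $\mathbf e_k$ be the $k$-th unit vector, $\mathbf 0$ and $\mathbf 1$ the vectors of zeros and ones, and $\mathcal I_K$ the identity matrix. The symbol $\succeq$ means entrywise $\ge$, and an empty product equals 1.

A test has $J$ items, and the response $R_j$ to item $j$ lies in $\{0,1,\dots,H_j\}$, where $H_j\ge1$. A subject has attribute profile $\boldsymbol\alpha\in\{0,1\}^K$ with probability $p_{\boldsymbol\alpha}>0$, and we put $\mathbf p=(p_{\boldsymbol\alpha})$. The entries of $\mathbf R=(R_1,\dots,R_J)$ are conditionally independent given $\boldsymbol\alpha$.

### 2.1 The GPDINA model

The known matrix $Q\in\{0,1\}^{J\times K}$ has rows $\mathbf q_j$, and item $j$ *requires* attribute $k$ if $q_{jk}=1$. The ideal response is $\xi_{j,\boldsymbol\alpha}=I(\boldsymbol\alpha\succeq\mathbf q_j)$. Each item has two probability distributions $\boldsymbol\theta_j^+$ and $\boldsymbol\theta_j^-$ on $\{0,\dots,H_j\}$, with

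$$
P(R_j=l\mid\boldsymbol\alpha)=
\begin{cases}\theta_{j,l}^+,&\xi_{j,\boldsymbol\alpha}=1,\\ \theta_{j,l}^-,&\xi_{j,\boldsymbol\alpha}=0,\end{cases}
\qquad\text{and}\qquad \theta_{j,l}^+>\theta_{j,l}^-\ \text{ for } l\in[H_j].
\tag{1}
$$

The binary DINA model is the case $H_j\equiv1$.

**Identifiability.** The parameters are *identifiable* if any two different parameter sets $(\boldsymbol\theta^+,\boldsymbol\theta^-,\mathbf p)$ and $(\bar{\boldsymbol\theta}^+,\bar{\boldsymbol\theta}^-,\bar{\mathbf p})$ give different distributions of $\mathbf R$.

An item with $\mathbf q_j=\mathbf 0$ has no parameter $\boldsymbol\theta_j^-$. Its response is independent of the others and has distribution $\boldsymbol\theta_j^+$. Deleting it therefore changes neither identifiability nor conditions C1–C3 below, so we assume that $Q$ has no zero row.

### 2.2 The Sequential DINA model

In this model each category $l\in[H_j]$ has its own vector $\mathbf q_{j,l}$ and ideal response $\xi_{j,l,\boldsymbol\alpha}=I(\boldsymbol\alpha\succeq\mathbf q_{j,l})$. A subject who has reached category $l-1$ passes category $l$ with probability $\beta_{j,l}^+$ if $\xi_{j,l,\boldsymbol\alpha}=1$, and with probability $\beta_{j,l}^-$ otherwise. Here $0\le\beta_{j,l}^-<\beta_{j,l}^+\le1$. Thus

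$$
P(R_j\ge l\mid\boldsymbol\alpha)=\prod_{h=1}^{l}\left[\beta_{j,h}^+\,\xi_{j,h,\boldsymbol\alpha}+\beta_{j,h}^-\,(1-\xi_{j,h,\boldsymbol\alpha})\right].
\tag{2}
$$

If the event $\{R_j\ge l-1,\ \xi_{j,l,\boldsymbol\alpha}=0\}$ has probability zero, then $\beta_{j,l}^-$ plays no role. We set it to 0, as Lin and Xu (2024) do for unreachable categories.

**Identifiability.** The parameters $(\boldsymbol\beta^+,\boldsymbol\beta^-,\mathbf p)$ are *identifiable* if different parameter sets give different distributions of $\mathbf R$.

## 3. Identifiability

### 3.1 Weights that isolate attribute profiles

Fix two GPDINA parameter sets, called *unbarred* and *barred*, that give the same distribution of $\mathbf R$. Every function of $\mathbf R$ has the same expectation under both, although its conditional expectations given $\boldsymbol\alpha$ may differ. Put

$$
X_j=I(R_j=1),\qquad c_j=\theta_{j,1}^+,\qquad g_j=\theta_{j,1}^-,
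$$

and define $\bar c_j,\bar g_j$ in the same way. Under the unbarred parameters,

$$
E(X_j-g_j\mid\boldsymbol\alpha)=(c_j-g_j)\,\xi_{j,\boldsymbol\alpha},\qquad
E(c_j-X_j\mid\boldsymbol\alpha)=(c_j-g_j)(1-\xi_{j,\boldsymbol\alpha}).
\tag{3}
$$

The same identities hold with bars under the barred parameters. For a product of factors belonging to different items, the conditional mean is the product of the conditional means.

We say that a function $F$ of $\mathbf R$ *isolates* a set of profiles if, under **each** of the two parameter sets, $E(F\mid\boldsymbol\alpha)$ is positive on that set and zero elsewhere.

**Lemma 1.** *(a) For every item $j$,*

$$
\max(g_j,\bar g_j)<\min(c_j,\bar c_j).
\tag{4}
$$

*(b) Suppose that $F$ isolates a single profile $\boldsymbol\alpha^\circ$ and does not involve $R_j$. Then, under each parameter set,*

$$
P(R_j=l\mid\boldsymbol\alpha^\circ)=\frac{E[F\cdot I(R_j=l)]}{E[F]}\qquad\text{for all } l.
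\tag{5}
$$

*In particular, the two sets give the same distribution of $R_j$ at $\boldsymbol\alpha^\circ$.*

### 3.2 Identifiability of the GPDINA model

The conditions are those of Gu and Xu (2019) and Lin and Xu (2024). The first is known as completeness (Chiu et al., 2009).

**Condition C1.** The items can be ordered so that $Q=\begin{pmatrix}\mathcal I_K\\ Q^*\end{pmatrix}$.

**Condition C2.** Every column of $Q$ contains at least three ones.

**Condition C3.** No two columns of $Q^*$ are equal.

**Theorem 1** (Lin and Xu, 2024). *The GPDINA parameters are identifiable if and only if C1–C3 hold.*

**Remark 1.** Each condition has a clear role in the proof. For an attribute $k$, consider the weight

$$
W_k=\prod_{m\in[K],\ m\ne k}(X_m-g_m)\ \prod_{i>K:\ q_{ik}=0}(X_i-\bar g_i),
\tag{6}
$$

which involves exactly the items that do not require $k$. Suppose the attributes are treated in increasing order of their column sums. Then C1 and C3 ensure that $W_k$ isolates $\{\mathbf 1,\mathbf 1-\mathbf e_k\}$. Condition C2 leaves at least three items unused. Any two of them separate the two profiles, and (5) gives the parameters of a third.

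**Example 1.** Let $K=4$, and let items 5–8 have the $\mathbf q$-vectors

$$
Q^*=\begin{pmatrix}1&1&1&0\\1&1&0&1\\1&0&1&1\\0&0&0&1\end{pmatrix}.
$$

This design appears in Xu and Zhang (2016) and lies outside their sufficient condition. In

$$
W_2=(X_1-g_1)(X_3-g_3)(X_4-g_4)(X_7-\bar g_7)(X_8-\bar g_8),
$$

the first three factors force $\alpha_1=\alpha_3=\alpha_4=1$ under the unbarred parameters, and the fourth does so under the barred ones. This identifies items 2, 5 and 6. Likewise $W_3$ and $W_4$ identify items 3, 4, 7 and 8. Finally, consider

$$
W_1=(X_2-g_2)(X_3-g_3)(X_4-g_4)(X_8-\bar g_8).
$$

Its first two factors now serve both parameter sets, because $g_2=\bar g_2$ and $g_3=\bar g_3$. Hence $W_1$ isolates $\{\mathbf 1,\mathbf 1-\mathbf e_1\}$, and item 1 is identified.

### 3.3 Identifiability of the Sequential DINA model

Let $Q^1$ be the $J\times K$ matrix with rows $\mathbf q_{j,1}$. Conditions S1–S3 of Lin and Xu (2024) are C1–C3 applied to $Q^1$.

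**Theorem 2** (Lin and Xu, 2024). *If $Q^1$ satisfies C1–C3, then the Sequential DINA parameters are identifiable.*

## 4. Discussion

The proof of sufficiency uses less than the model assumes. It needs the inequality in (1) only for $l=1$, and it needs $p_{\boldsymbol\alpha}>0$ only for the $K+1$ profiles that lack at most one attribute. Conditions C1–C3 therefore give identifiability on this larger parameter space too. The counterexamples can be taken with all response probabilities strictly between 0 and 1, so necessity does not depend on boundary values.

For the Sequential DINA model, Lin and Xu (2024) also give necessary conditions that are weaker than those of Theorem 2. We do not revisit these conditions or the gap between the two sets.

## A. Supplementary Material

### A.1 Proof of Lemma 1

(a) If item $j$ requires attribute $k$, its ideal response is 1 at $\mathbf 1$ and 0 at $\mathbf 1-\mathbf e_k$. Both profiles have positive probability, so $g_j<E[X_j]<c_j$ and $\bar g_j<E[X_j]<\bar c_j$.

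(b) Under either parameter set, only $\boldsymbol\alpha^\circ$ contributes to $E[F]$, so $E[F]>0$. Conditional independence gives $E[F\cdot I(R_j=l)]=E[F]\,P(R_j=l\mid\boldsymbol\alpha^\circ)$. ∎

### A.2 Identifiability of GPDINA

**Proof of sufficiency.** Assume C1–C3, and take two parameter sets with the same response distribution. Call item $j$ *discrepant* if $(\boldsymbol\theta_j^+,\boldsymbol\theta_j^-)\ne(\bar{\boldsymbol\theta}_j^+,\bar{\boldsymbol\theta}_j^-)$, and suppose that such an item exists. Among the attributes required by discrepant items, choose $k$ with the smallest column sum in $Q$. Let $j$ be a discrepant item that requires $k$.

We claim that the weight $W_k$ in (6) isolates $\{\mathbf 1,\mathbf 1-\mathbf e_k\}$. At these two profiles every item in $W_k$ has ideal response 1, so every factor has positive conditional mean by (4). Any other profile has $\alpha_m=0$ for some $m\ne k$. At such a profile, (3) supplies a factor with conditional mean zero, as follows.

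- Under the unbarred parameters, take $X_m-g_m$.
- Under the barred parameters, take $X_i-\bar g_i$ if some item $i>K$ requires $m$ but not $k$. If there is no such item, column $m$ of $Q^*$ is entrywise at most column $k$, and by C3 its sum is strictly smaller. By the choice of $k$, item $m$ is then not discrepant, and we take $X_m-g_m=X_m-\bar g_m$.

This proves the claim.

By C2 there are two distinct items $a,b\ne j$ that require $k$. None of $a,b,j$ occurs in $W_k$. Put

$$
F^+=W_k\,(X_a-g_a)(X_b-\bar g_b),\qquad F^-=W_k\,(c_a-X_a)(\bar c_b-X_b).
$$

Items $a,b,j$ have ideal response 1 at $\mathbf 1$ and 0 at $\mathbf 1-\mathbf e_k$. By (3) and (4), $F^+$ therefore isolates $\mathbf 1$, and $F^-$ isolates $\mathbf 1-\mathbf e_k$. In each case the other profile is removed by item $a$ under the unbarred parameters and by item $b$ under the barred ones. Now (5) gives

$$
\theta_{j,l}^{\pm}=\frac{E[F^{\pm}\cdot I(R_j=l)]}{E[F^{\pm}]}=\bar\theta_{j,l}^{\pm}\qquad\text{for all } l,
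$$

contradicting the choice of $j$. Hence all item parameters agree.

Finally, applying (3) to the first $K$ items gives, for every profile $\boldsymbol\alpha$,

$$
p_{\boldsymbol\alpha}=E\left[\prod_{m:\,\alpha_m=1}\frac{X_m-g_m}{c_m-g_m}\ \prod_{m:\,\alpha_m=0}\frac{c_m-X_m}{c_m-g_m}\right]=\bar p_{\boldsymbol\alpha}.\qquad ∎
$$

**Proof of necessity.** It suffices to find two *binary* DINA models with matrix $Q$, the same response distribution, and $\mathbf p\ne\bar{\mathbf p}$. Indeed, let $\mathbf Y$ follow a binary DINA model with success probabilities $0\le g_j<c_j\le1$. Given $(\mathbf Y,\boldsymbol\alpha)$, draw the $R_j$ independently, letting $R_j$ equal each $l\in[H_j]$ with probability $(1+Y_j)/(3H_j)$, and 0 otherwise. Then $\mathbf R$ follows the GPDINA model with the same $\mathbf p$ and with

$$
\theta_{j,l}^+=\frac{1+c_j}{3H_j}>\frac{1+g_j}{3H_j}=\theta_{j,l}^-,\qquad l\in[H_j].
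$$

Moreover, the distribution of $\mathbf Y$ determines that of $\mathbf R$.

In the binary models below, $c_j=\bar c_j=1$ and $g_j=\bar g_j=0$, except for the values that are stated.

**Necessity of condition C1.** If $\mathbf e_k$ is not a row of $Q$, the profiles $\mathbf 0$ and $\mathbf e_k$ have the same ideal responses. Moving half the mass of one to the other leaves the response distribution unchanged. From now on we assume C1.

**Necessity of condition C2.** After relabeling, suppose that attribute 1 is required by item 1 and at most one other item $a$. Let $\boldsymbol\alpha^*=(\alpha_2,\dots,\alpha_K)$ be uniform and independent of $\alpha_1$, and take

$$
\begin{aligned}
&\text{unbarred:}&& P(\alpha_1=1)=\tfrac13,&& g_1=\tfrac12;\\
&\text{barred:}&& P(\alpha_1=1)=\tfrac23,&& \bar c_a=\tfrac12\ \text{ if $a$ exists}.
\end{aligned}
$$

Condition on $\boldsymbol\alpha^*$, which fixes all responses other than $Y_1$ and $Y_a$. In both models $Y_1=1$ with probability $2/3$. If $a$ exists, then in both models $Y_a=1$ with probability $1/3$ when $\boldsymbol\alpha^*$ contains the other attributes that $a$ requires, and with probability 0 otherwise. Since $Y_a\le Y_1$ in both models, these marginals determine the joint distribution of $(Y_1,Y_a)$. The two response distributions therefore coincide.

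**Necessity of condition C3.** After relabeling, suppose that columns 1 and 2 of $Q^*$ are equal. As in Gu and Xu (2019), we vary the guessing parameters of items 1 and 2. Let $\boldsymbol\alpha^*=(\alpha_3,\dots,\alpha_K)$ be uniform and independent of $(\alpha_1,\alpha_2)$. Give the values $00,10,01,11$ of $(\alpha_1,\alpha_2)$ the following probabilities:

$$
\begin{aligned}
&\text{unbarred:}&& \tfrac18(2,1,4,1),&&\text{with } g_1=\tfrac12;\\
&\text{barred:}&& \tfrac18(2,4,1,1),&&\text{with } \bar g_2=\tfrac12.
\end{aligned}
$$

Every item $j>2$ requires both or neither of attributes 1 and 2, so $Y_j$ is a fixed function of $\alpha_1\alpha_2$ and $\boldsymbol\alpha^*$. It thus suffices to compare the distributions of $(Y_1,Y_2,\alpha_1\alpha_2)$, a triple that is independent of $\boldsymbol\alpha^*$.

In both models the event $\alpha_1\alpha_2=1$ has probability $1/8$ and forces $Y_1=Y_2=1$. On the event $\alpha_1\alpha_2=0$, the unbarred model gives the values $00,10,01,11$ of $(Y_1,Y_2)$ the masses

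$$
\tfrac18\left(\tfrac22,\ \tfrac22+1,\ \tfrac42,\ \tfrac42\right)=\tfrac18(1,2,2,2).
$$

The barred model is obtained by exchanging the indices 1 and 2, which leaves these masses unchanged. Again the response distributions coincide. ∎

### A.3 Identifiability of the Sequential DINA model

**Proof of Theorem 2.** Take two parameter sets with the same response distribution. The indicators $X_j=I(R_j\ge1)$ follow a binary DINA model with matrix $Q^1$. By Theorem 1, the two sets share $\mathbf p$ and all $\beta_{j,1}^\pm$.

Fix an item $j$. By C2, every attribute is required by the first category of some other item. Hence

$$
F=\prod_{i\ne j:\ \mathbf q_{i,1}\ne\mathbf 0}(X_i-\beta_{i,1}^-)
$$

isolates $\mathbf 1$. The proof of Lemma 1(b) uses only conditional independence, so it applies here. It shows that $P(R_j\ge l\mid\mathbf 1)=\prod_{h\le l}\beta_{j,h}^+$ is the same for both sets. These products are positive, and their successive ratios identify every $\beta_{j,l}^+$.

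For $\beta_{j,l}^-$ we use induction on $l$ and the identity

$$
P(R_j\ge l)=\beta_{j,l}^+\,P(R_j\ge l-1,\ \xi_{j,l,\boldsymbol\alpha}=1)+\beta_{j,l}^-\,P(R_j\ge l-1,\ \xi_{j,l,\boldsymbol\alpha}=0).
$$

By (2), the two probabilities on the right depend only on $\mathbf p$ and the parameters of lower categories, so they agree for the two sets. If the last probability is positive, the identity determines $\beta_{j,l}^-$. If it is zero, then $\beta_{j,l}^-=\bar\beta_{j,l}^-=0$ by the convention of Section 2.2. ∎
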